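# Differential transcendence of Chandrasekhar's H-function and of its Newton iterates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We decide when Chandrasekhar's integral equation with a piecewise algebraic, integrable free term and a nonzero albedo can be solved in closed form. On a piece where the free term is not identically zero, an integrable solution satisfies an algebraic differential equation if and only if the dispersion function is algebraic, and it is then given by quadratures. In particular, the H-function of isotropic scattering satisfies no algebraic differential equation, and its analogue in integer dimension $d\ge2$ satisfies one exactly when $d$ is even. For a nonzero entire free term we prove more: the solution, the Newton iterates $x_1,x_2,\dots$ started from the free term, and all their derivatives are algebraically independent. This holds over a field containing all functions meromorphic in the plane and all logarithms of rational functions. We also prove differential transcendence for the nonnegative integrable solutions of the half-line equation of the BGK model of gas kinetics.

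**AMS (MOS) Subject Classification Codes:** 45G10, 65J15, 12H05, 34M15, 85A25

**Key Words:** Chandrasekhar equation, H-function, Newton's method, inexact Newton method, differential transcendence, monodromy, radiative transfer.

## 1. Introduction

Let $X$ be the complex Banach space $L^1(0,1)$, let $\psi\in X$, let $\lambda\neq0$ be a complex number, and let $F\colon X\to X$ be the quadratic operator

$$F(x)(s)=\lambda\,x(s)\int_0^1\frac{s}{s+t}\,x(t)\,dt-x(s)+\psi(s).$$

We ask whether a solution $x^*$ of Chandrasekhar's equation

$$F(x)=0\tag{1.1}$$

can be written in closed form.

Equation (1.1) governs half-space problems in radiative transfer and neutron transport [5, 7], where $H=x^*/\psi$ is called the H-function. Isotropic scattering corresponds to $\psi=1$ and $0<\lambda\le1/2$, and the usual anisotropic laws lead to polynomials $\psi$. The equation is also a standard test problem for iterative methods. Argyros and Uko [3] use it, with $x_0=\psi=1$ and $\lambda=1/4$, to illustrate the inexact Newton method (INM)

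$$\begin{cases}y_n=x_n-F'(x_n)^{-1}F(x_n),\\ x_{n+1}=y_n-z_n,\qquad n=0,1,\dots,\end{cases}\tag{1.2}$$

in which the correction $z_n$ may depend on all the points computed so far. Newton's method, the case $z_n=0$, was analysed for (1.1) by Kelley [16].

Two beliefs motivate such methods. One iterates because the equation is thought to have no explicit solution. One allows inexact steps because the same is thought of the linear equations defining $y_n$. To our knowledge, neither belief has been proved for (1.1).

The classical theory [5, 7, 8, 12] introduces the *dispersion function*

$$T(z)=1-2\lambda z^2\int_0^1\frac{\psi(t)}{z^2-t^2}\,dt,\qquad z\notin[-1,1],\tag{1.3}$$

and represents the physical solution by a definite integral:

$$H(s)=\exp\Big(-\frac s\pi\int_0^\infty\frac{\log T(i\xi)}{s^2+\xi^2}\,d\xi\Big).\tag{1.4}$$

D'Eon and Williams [10] evaluated this integral by hypergeometric functions for conservative scattering in dimension two, and d'Eon and McCormick [9] studied it in every dimension. For $\psi=1$, the recent preprint [2] announces an exact solution derived from a differential equation for $H$.

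We give "closed form" a wide meaning. A function is *differentially algebraic* if it satisfies an equation $Q(s,u,u',\dots,u^{(n)})=0$ with a nonzero polynomial $Q$. Otherwise it is *differentially transcendental*. The first class contains the elementary, polylogarithmic, hypergeometric and elliptic functions. It is closed under arithmetic, composition, inversion and indefinite integration [21]. Hölder [14] proved that the gamma function belongs to the second class. We prove the same for the H-function of isotropic scattering, even when $\Gamma$ and all other functions meromorphic in the plane are admitted as coefficients. We also find all the solvable cases with piecewise algebraic $\psi$. For nonzero entire $\psi$ and $x_0=\psi$, we show that every Newton step creates a new differentially transcendental function.

Several of our tools come from earlier work. The reduction of algebraic relations to linear ones in Lemma 5 follows Ostrowski [19] and Hardouin and Singer [13]. Following poles along an infinite orbit goes back to [14], and is central to the work of Dreyfus, Hardouin, Roques and Singer on lattice walks [11]; see [1] for general results on difference equations. Monodromy as an obstruction to explicit formulas is the subject of [17]. Relation (2.4) is classical [7, 8], and (2.5) has the form of Wilson's iteration for spectral factorization [22]. The solvable case is related to known results on Cauchy integrals of algebraic functions [20].

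Section 2 contains the two main theorems and their proofs. In Section 3 we treat the example of [3], scattering in arbitrary dimension, a family of other kernels, and an equation from the kinetic theory of gases.

## 2. Differential transcendence analysis

Let $I$ be an open real interval. A function meromorphic near $I$ is *continuable* if, for some finite exceptional set $\Sigma\subset\mathbb C$, it continues meromorphically along every path in $\mathbb C\setminus\Sigma$ that starts on $I$. Loops permute its branches, and these permutations form its *monodromy group*. We use two classes:

- $\mathcal F$ consists of the continuable functions with finitely many branches. It contains the algebraic functions and all functions meromorphic in $\mathbb C$.
- $\mathcal A\supset\mathcal F$ consists of the continuable functions whose monodromy group has an abelian subgroup of finite index. It contains every well-defined function $\Phi(s,\log(s-a_1),\dots,\log(s-a_r))$ with $\Phi$ meromorphic in $\mathbb C^{r+1}$ and $a_j\notin I$.

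Both are differential fields. Indeed, the monodromy group of a rational expression in several functions and their derivatives is a quotient of a subgroup of the product of their monodromy groups.

For a differential field $E$, we write $E\langle u\rangle$ for $E(u,u',u'',\dots)$. Functions $u_1,\dots,u_m$ are *differentially independent* over $E$ if all the $u_i^{(j)}$, $j\ge0$, are algebraically independent over $E$. Equivalently, $E\langle u_1,\dots,u_m\rangle$ has differential transcendence degree $m$ over $E$ [18]. For $m=1$ we say that $u_1$ is differentially transcendental over $E$.

We say that $\psi$ is *piecewise in $\mathcal F$* if finitely many points divide $(0,1)$ into open intervals on which $\psi$ coincides with functions $\psi_j\in\mathcal F$. It is *piecewise algebraic* if all the $\psi_j$ are algebraic.

**Theorem 1.** *Let $\lambda\ne0$, let $\psi\in X$ be piecewise in $\mathcal F$, and let $x^*\in X$ solve (1.1). Let $I$ be an open subinterval of one of the pieces, with $\psi\not\equiv0$ on $I$. Then $T$ is continuable from $(1,\infty)$, and the following hold.*

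*(a) If $T$ has infinitely many branches, then $x^*$ is differentially transcendental over $\mathcal F$ on $I$.*

*(b) If $\psi$ is piecewise algebraic, the following are equivalent:*

- *(i) $x^*$ is differentially algebraic on $I$;*
- *(ii) $T$ is an algebraic function;*
- *(iii) there are algebraic functions $A_j,B_j$ such that, on a subinterval of $I$ and for suitable primitives,*

$$x^*=\psi\,\exp\int\Big(\sum_{j=1}^rA_j\int B_j\Big).\tag{2.1}$$

**Theorem 2.** *Let $\lambda\neq0$, let $\psi\not\equiv0$ be entire, and let $x^*\in X$ solve (1.1). Let $x_0=\psi$ and $N\ge0$, and suppose that $x_1,\dots,x_N\in X$ satisfy the Newton equations*

$$F'(x_n)(x_{n+1}-x_n)=-F(x_n),\qquad0\le n<N.\tag{2.2}$$

*Then $x^*,x_1,\dots,x_N$ are differentially independent over $\mathcal A$ on every open interval $I\subset(0,1)$.*

We need four lemmas. Write $\check f(z)=f(-z)$. For $u\in X$ put

$$P_u(z)=1-\lambda\int_0^1\frac z{z+t}\,u(t)\,dt.$$

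This function is holomorphic outside $[-1,0]$, including at $\infty$. By dominated convergence,

$$P_u(z)\to1\quad\text{as }z\to0,\ |\arg z|\le3\pi/4.\tag{2.3}$$

In particular $P_u\not\equiv0$. Set $p=P_{x^*}$ and $p_n=P_{x_n}$, with $x_{-1}=0$ and $p_{-1}=1$. Statements about $x_n$ and $p_n$ refer to the setting of Theorem 2.

**Lemma 3.** *Outside $[-1,1]$ we have*

$$p\,\check p=T,\tag{2.4}$$

$$\frac{p_{n+1}}{p_n}+\frac{\check p_{n+1}}{\check p_n}=1+f_n,\qquad f_n=\frac T{p_n\check p_n},\qquad-1\le n<N.\tag{2.5}$$

*Proof.* Let $u,w\in X$. Multiply the identity

$$\frac z{z+s}\cdot\frac z{z-t}=\frac z{z+s}\cdot\frac s{s+t}+\frac z{z-t}\cdot\frac t{s+t}$$

by $\lambda^2u(s)w(t)$ and integrate over $s$ and $t$. The left side gives $(1-P_u)(1-\check P_w)$, and we obtain

$$P_u\check P_w=1-\lambda\int_0^1\frac z{z+t}\,u(t)P_w(t)\,dt-\lambda\int_0^1\frac z{z-t}\,w(t)P_u(t)\,dt.$$

Adding the same formula with $u$ and $w$ interchanged gives

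$$P_u\check P_w+P_w\check P_u=2-2\lambda z^2\int_0^1\frac{u(t)P_w(t)+w(t)P_u(t)}{z^2-t^2}\,dt.\tag{2.6}$$

Since $F(u)=\psi-uP_u$, equations (1.1) and (2.2) say that, almost everywhere,

$$x^*p=\psi,\qquad x_{n+1}p_n+x_np_{n+1}=\psi+x_np_n.\tag{2.7}$$

The second relation also holds for $n=-1$. Taking $u=w=x^*$ in (2.6) gives (2.4). Taking $(u,w)=(x_{n+1},x_n)$ and $(x_n,x_n)$ gives $p_{n+1}\check p_n+p_n\check p_{n+1}=T+p_n\check p_n$, which is (2.5). □

By (2.7), $x^*$ and the $x_n$ agree almost everywhere on $I$ with functions meromorphic near $I$. The theorems refer to these representatives.

Fix a finite set $\Sigma=-\Sigma$ containing $0$, $1$, the division points and the exceptional sets of the $\psi_j$. Fix a real $\rho>\max_{c\in\Sigma}|c|$. Let $\mathcal M$ be the field of meromorphic germs at $\rho$ that continue meromorphically along all paths in $\mathbb C\setminus\Sigma$. Loops at $\rho$ induce a finitely generated group $\Pi$ of automorphisms of $\mathcal M$. We use the derivation

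$$\partial=z\,\frac d{dz},$$

which commutes with $\Pi$ and with $f\mapsto\check f$. All our coefficient fields contain $z$, so the change from $d/dz$ to $\partial$ does not affect differential independence.

**Lemma 4.** *The functions $T,p,\check p,p_n,\check p_n$ belong to $\mathcal M$. For $\sigma\in\Pi$, the difference $\sigma T-T$ is an integer combination of branches of the functions $2\pi i\lambda z\psi_j(\pm z)$, and $\sigma p/p$ is a product of integer powers of branches of $T$.*

*Proof.* It suffices to consider paths that cross $[-1,1]$ finitely many times. Let $s\in(0,1)\setminus\Sigma$. The relevant piece $\psi_j$ is integrable, so it is holomorphic at $s$. Deforming the contour in (1.3) shows that $T$ continues holomorphically across $\pm s$ from either side. By the residue theorem, the continuation differs from $T$ by $2\pi i\lambda z\psi_j(\pm z)$, up to sign.

Crossing $(0,1)$ leaves $p$ unchanged. Near $(-1,0)$ we have $p=T/\check p$ with $\check p$ holomorphic, so crossing there multiplies $p$ by a quotient of two branches of $T$. Induction on the number of crossings proves the assertions about $T$, $p$ and $\check p=T/p$.

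Suppose that $p_n,\check p_n\in\mathcal M$. By (2.5), each crossing either leaves $p_{n+1}/p_n$ unchanged or adds to it a difference of two branches of $f_n$. Hence $p_{n+1}\in\mathcal M$, and then $\check p_{n+1}\in\mathcal M$ by (2.5). □

A polynomial relation on $I$ among $p,p_1,\dots,p_N$ and their derivatives has finitely many coefficients. If they are continuable, we may include their exceptional sets in $\Sigma$. We can then continue the relation to $\rho$ inside the right half-plane, where $p$ and the $p_n$ are single-valued. It is therefore enough to exclude relations in $\mathcal M$, for every choice of $\Sigma$.

**Lemma 5.** *Let $G$ be a group of automorphisms of a field $M$ of characteristic zero, and let $K\subset M$ be a $G$-stable subfield. Let $u_1,\dots,u_n\in M$ satisfy $\sigma u_i-u_i\in K$ for all $\sigma\in G$. If the $u_i$ are algebraically dependent over $K$, then there are $G$-fixed $a_i\in K$, not all zero, and $h\in K$ such that $\sum a_iu_i-h$ is fixed by $G$.*

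*Proof.* Extend each $\sigma\in G$ from $K$ to $K[Y_1,\dots,Y_n]$ by $\sigma Y_i=Y_i+(\sigma u_i-u_i)$. Then $(\sigma Q)(u)=\sigma(Q(u))$ for every polynomial $Q$, and $\sigma$ commutes with differentiation in each $Y_i$.

Order monomials by degree and then lexicographically. Among the nonzero $Q$ with $Q(u)=0$, choose one with the least leading monomial, and make its leading coefficient $1$. The polynomial $\sigma Q-Q$ vanishes at $u$ and contains only smaller monomials, so it is zero. Thus $Q$ and all its partial derivatives are fixed by $G$. Some partial derivative of order $\deg Q-1$ has degree exactly one. Writing it as $\sum a_iY_i-h$ proves the lemma. □

Since $K$ is $G$-stable, the condition $\sigma u_i-u_i\in K$ need only be checked on generators of $G$.

**Lemma 6.** *Let $R$ be a polynomial ring, in any number of variables, over a field of characteristic zero. Let $\partial$ be a derivation of $R$, and let $w$ be a prime of $R$ with $w\nmid\partial w$. For $f$ in the fraction field, let $v(f)$ be the exponent of $w$ in $f$, with $v(0)=\infty$. Say that $f$ has a pole along $w$ if $v(f)<0$.*

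*(a) If $Z\ne0$ and $v(Z)\neq0$, then $\partial Z/Z$ has a pole along $w$.*

*(b) Let $\mathcal L=\sum a_i\partial^i\neq0$, where $v(a_i)=0$ for each nonzero $a_i$. Then $\mathcal Lf$ has a pole along $w$ if and only if $f$ has one.*

*(c) Let $\tau$ be an automorphism of $R$ for which the primes $\tau^jw$, $j\in\mathbb Z$, are pairwise non-associate. If $h\neq0$, then $v(\tau^jh)=0$ for all but finitely many $j$. In particular, $v(h)=0$ if $\tau h=h$.*

*Proof.* The quotient rule shows that $v(f)\ge0$ implies $v(\partial f)\ge0$. If $f=w^mu$ with $m\ne0$ and $v(u)=0$, then $\partial f=w^{m-1}(mu\,\partial w+w\,\partial u)$, so $v(\partial f)=m-1$. These two facts give (a) and (b). For (c), $v(\tau^jh)$ is the exponent of $\tau^{-j}w$ in $h$, and only finitely many primes occur in $h$. □

*Proof of Theorem 1.* Continuability of $T$ is part of Lemma 4.

(a) Let $k\subset\mathcal M$ be the differential field of germs with finitely many branches. Then $T\notin k$, while $\sigma T-T\in k$ for $\sigma\in\Pi$.

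Define an automorphism $\iota$ of $\mathcal M$ as follows: continue a germ along the upper half of the circle $|z|=\rho$ to $-\rho$, and then replace $z$ by $-z$. It commutes with $\partial$, preserves $k$, and satisfies

$$\iota T=T,\qquad\iota p=\check p=T/p.$$

Let $G$ be the group generated by $\Pi$ and $\iota$. Every $G$-fixed germ is single-valued, and so lies in $k$.

Let $V=k+\sum_{j\ge0}k\,\partial^jT$. Choose a $k$-basis of $V$ consisting of $1$, $T$ and some of the $\partial^jT$. By Lemma 5 with $K=k$, the basis elements other than $1$ are algebraically independent over $k$. Hence $R=k[V]$ is a polynomial ring with $T$ as one of its variables. It is stable under $G$ and $\partial$. Let $K$ be its fraction field and $v$ the exponent of the prime $T$. Since $\iota T=T$, we have $v\circ\iota=v$. By Lemma 4 and the formula for $\iota p$,

$$\sigma p/p\in K\qquad\text{for all }\sigma\in G.\tag{2.8}$$

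Next we find a loop that translates $T$. Let $\sigma_1,\dots,\sigma_r$ generate $\Pi$. The $\Pi$-orbits of the germs $\sigma_iT-T$ form a finite set $O$, and every $\sigma T-T$ with $\sigma\in\Pi$ is an integer combination of elements of $O$. The subgroup fixing $O$ pointwise has finite index. It cannot fix $T$, whose orbit is infinite. It therefore contains an element $\tau$ with

$$\tau^jT=T+jg\quad(j\in\mathbb Z),\qquad0\ne g\in k.$$

These primes are pairwise non-associate.

Moreover $T\nmid\partial T$. Otherwise, since $\partial T\in V$ has degree at most one, $\partial T=aT$ with $a\in k$. Some $\tau^j$ with $j\ge1$ fixes $a$, and applying it gives $\partial g=ag$. Then $T/g$ is constant, contrary to $T\notin k$. Thus Lemma 6 applies with $w=T$.

Suppose now that $x^*$ is differentially algebraic over $\mathcal F$. Then so is $p=\psi/x^*$. For a suitable $\Sigma$, the germ $\phi=\partial p/p$ is therefore differentially algebraic over $k$. By (2.8), Lemma 5 applies over $K$ to $\phi,\partial\phi,\dots,\partial^n\phi$ for large $n$. As $K$ contains all $G$-fixed germs, we obtain a linear differential operator $\mathcal L\neq0$, with $G$-fixed coefficients in $k$, such that $\mathcal L\phi\in K$.

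By Lemma 6(c), there is a $j$ for which $h=\tau^j\mathcal L\phi$ has no pole along $T$. Put $q=\tau^jp$. Then $h=\mathcal L(\partial q/q)$, and $q=Wp$ with $0\ne W\in K$. Consequently

$$h+\iota h=\mathcal L\Big(\frac{\partial Z}Z\Big),\qquad Z=q\cdot\iota q=W\cdot\iota W\cdot T.$$

The left side has no pole along $T$. But $v(Z)=2v(W)+1$ is odd, hence nonzero. By Lemma 6(a) and (b), the right side has a pole along $T$. This contradiction proves (a).

(b) The implication (iii)⇒(i) follows from the closure properties recalled in Section 1 and the identity theorem.

Assume (i). By (a), $T$ has finitely many branches. Let $\Sigma$ contain the poles of all branches of the $\psi_j(\pm z)$. By Lemma 4, the mean $S$ of the branches of $T$ is single-valued and holomorphic in $\mathbb C\setminus\Sigma$, and $S-T$ is algebraic. Hence $S$ has at most poles at $\infty$ and at the points of $\Sigma\setminus[-1,1]$.

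Let $c\in\Sigma\cap[-1,1]$. Since $|T(z)|\le1+2|\lambda|\,\|\psi\|\,|z|/|\operatorname{Im}z|$, we have $|S(z)|\le C|\operatorname{Im}z|^{-m}$ near $c$, for some $C$ and $m$. The mean of $\log(1/|\operatorname{Im}\zeta|)$ over any disc of radius $\delta$ is at most $\log(1/\delta)$ plus an absolute constant. The sub-mean value inequality for $\log|S|$, on the disc with center $z$ and radius $|z-c|/2$, gives $S(z)=O(|z-c|^{-m})$. Thus $S$ is rational, and (ii) follows.

Assume (ii). Let $a_1,\dots,a_r$ be a basis of the complex vector space spanned by $1$ and the branches of the algebraic function $\partial T/T$. Let $\mathcal D$ be the monic operator of order $r$ in $\partial$ that annihilates this space. Its coefficients are algebraic and single-valued, hence rational.

With $\phi=\partial p/p$, relation (2.4) gives $\phi+\check\phi=\partial T/T$, and so

$$\mathcal D\phi=-\mathcal D\check\phi.$$

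On the Riemann sphere, the left side is meromorphic outside $[-1,0]$ and the right side outside $[0,1]$. Together they define a function meromorphic outside $\{0\}$. By (2.3) and Cauchy's inequalities, each $\partial^j\phi$ is bounded near $0$ in $\operatorname{Re}z\ge0$, and each $\partial^j\check\phi$ is bounded near $0$ in $\operatorname{Re}z\le0$. The singularity at $0$ is therefore at most a pole, and $\mathcal D\phi$ is rational.

Variation of constants gives $\phi=\sum a_j\int B_j$ with algebraic $B_j$. Since $x^*=\psi/p$, we obtain (2.1) with $A_j=-a_j/z$. □

*Proof of Theorem 2.* We first prove that $p,p_1,\dots,p_N$ are differentially independent over $\mathcal A$. Put $\ell_\pm=\log(1\pm1/z)$. Subtracting $\psi(-z)$ from $\psi(t)$ under the integral defining $p_0$ gives

$$p_0=e(z)-\lambda z\psi(-z)\ell_+,\qquad\check p_0=e(-z)+\lambda z\psi(z)\ell_-,\qquad T=p_0+\check p_0-1,\tag{2.9}$$

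where $e$ is an entire function.

Take any finite set of coefficients from $\mathcal A$, continued to $\rho$. Let $E\subset\mathcal M$ be the differential field generated by all their branches, by $\ell_\pm$, and by the functions meromorphic in $\mathbb C$. It suffices to prove independence over $E$. The group $\Pi$ preserves $E$ and acts on it through a group with an abelian subgroup of finite index.

Choose two loops at $\rho$ in $\mathbb C\setminus\Sigma$. The loop $\alpha_0$ avoids $[0,1]$, winds once around $-1$, and does not wind around $0$. The loop $\beta_0$ avoids $[-1,0]$, winds once around $1$, and does not wind around $0$. For a suitable $m\ge1$, the automorphisms $\alpha=\alpha_0^m$ and $\beta=\beta_0^m$ commute on $E$. Let $G$ now denote the group they generate. Then

$$\beta\text{ fixes }p\text{ and all }p_n,\qquad\alpha\text{ fixes }\check p\text{ and all }\check p_n.\tag{2.10}$$

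By (2.9),

$$\alpha p_0-p_0=\alpha T-T=g_1,\qquad\beta\check p_0-\check p_0=\beta T-T=g_2,\tag{2.11}$$

where $g_1=-2\pi im\lambda z\psi(-z)$ and $g_2=2\pi im\lambda z\psi(z)$ are nonzero and fixed by $G$.

Put $\phi=\partial p/p$, $f=\partial T/T$ and $\phi_n=p_{n+1}/p_n$. Lemma 3 and (2.10) give

$$\beta\phi=\phi,\quad(\alpha-1)\phi=(\alpha-1)f,\qquad\beta\phi_n=\phi_n,\quad(\alpha-1)\phi_n=(\alpha-1)f_n.\tag{2.12}$$

*Step 1: $p$ and $p_1$ are differentially independent over $E$.* If $N=0$, omit $p_1$, $\phi_0$ and $\mathcal L_0$ in this step.

Suppose that the assertion fails. Then $\phi$ and $\phi_0$ are differentially dependent over $E$. Let $k_1$ be the field of $G$-fixed elements of $E$. By (2.12) and Lemma 5, there are linear differential operators $\mathcal L,\mathcal L_0$ over $k_1$, not both zero, and $h\in E$, such that $\mathcal L\phi+\mathcal L_0\phi_0-h$ is fixed by $G$. Hence

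$$\beta h=h,\qquad(\alpha-1)h=(\alpha-1)(\mathcal Lf+\mathcal L_0f_0).$$

Put $\Delta=(\beta-1)(\alpha-1)$. Since $\alpha$ and $\beta$ commute on $E$, we have $\Delta h=0$. Therefore

$$\mathcal L\Delta f+\mathcal L_0\Delta f_0=0.\tag{2.13}$$

By (2.9), $f_0=1/p_0+1/\check p_0-1/(p_0\check p_0)$. Using (2.11), we find

$$\Delta f=\frac{\partial Z}Z,\quad Z=\frac{T(T+g_1+g_2)}{(T+g_1)(T+g_2)},\qquad\Delta f_0=\frac{-g_1g_2}{p_0(p_0+g_1)\,\check p_0(\check p_0+g_2)}.$$

By (2.10) and (2.11), no nontrivial $k_1$-linear combination of $p_0$ and $\check p_0$ is fixed by $G$. Lemma 5 then shows that $k_1[p_0,\check p_0]=k_1[\ell_+,\ell_-]$ is a polynomial ring in two variables. The derivation $\partial$ preserves it and does not raise degrees.

Neither of the primes $w=T$ and $w=p_0$ divides its derivative. Indeed, if $\partial w=aw$ with $a\in k_1$, then applying $\alpha$ gives $\partial g_1=ag_1$. This makes $w/g_1$ constant, whereas $w\notin k_1$.

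Along $T$, the function $\Delta f$ has a pole by Lemma 6(a), and $\Delta f_0$ has none. By Lemma 6(b), equation (2.13) forces $\mathcal L=0$. Since $\Delta f_0$ has a pole along $p_0$, it then forces $\mathcal L_0=0$. This is a contradiction.

*Step 2: the induction.* Put $K_0=E\langle p\rangle$ and $K_j=K_{j-1}\langle p_j\rangle$ for $j\ge1$. By Lemma 3, also $K_0=E\langle\check p\rangle$ and $K_j=K_{j-1}\langle\check p_j\rangle$. These fields are therefore $G$-stable, by (2.10).

Let $1\le n<N$, and assume that $p_j$ is differentially transcendental over $K_{j-1}$ for $1\le j\le n$. We prove the same for $j=n+1$.

Rewrite (2.5) as

$$\frac{\check p_j}T=\Big(1-\frac{p_j}{p_{j-1}}\Big)\frac{\check p_{j-1}}T+\frac1{p_{j-1}}.\tag{2.14}$$

Iterating from $\check p_{-1}=1$, and then replacing $z$ by $-z$, gives

$$\frac{\check p_{n-1}}T=\frac cT+d,\qquad\frac{p_{n-1}}T=\frac{\check c}T+\check d,\qquad c=\prod_{j=0}^{n-1}\Big(1-\frac{p_j}{p_{j-1}}\Big),\tag{2.15}$$

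where $d$ is a rational expression in $p_0,\dots,p_{n-1}$. Thus $\beta$ fixes $c,d$, and $\alpha$ fixes $\check c,\check d$. Also $c\neq0$, because $p_0\neq1$ and $p_j\notin K_{j-1}$ for $1\le j\le n$.

By the induction hypothesis and (2.5),

$$R=K_{n-1}[p_n,\partial p_n,\dots]=K_{n-1}[\check p_n,\partial\check p_n,\dots]$$

is a polynomial ring in either displayed set of variables. It is stable under $G$ and $\partial$, and its fraction field is $K_n$. Let $v$ be the exponent of the prime $p_n$. Then $p_n\nmid\partial p_n$ and $v\circ\beta=v$.

By (2.5), $p_n$ is associate to $w=\check p_n-\check p_{n-1}-T/p_{n-1}$. By (2.15),

$$\alpha^jw=\check p_n-\check p_{n-1}-\Big(\frac{\check c}{T+jg_1}+\check d\Big)^{-1},\qquad j\in\mathbb Z.$$

These are distinct monic polynomials of degree one in $\check p_n$, so they are pairwise non-associate. By Lemma 6(c),

$$v(a)=0\quad\text{for every nonzero }a\in K_n\text{ fixed by }\alpha.\tag{2.16}$$

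Suppose that $p_{n+1}$, and hence $\phi_n$, is differentially algebraic over $K_n$. By Lemma 5 and (2.12), there are an operator $\mathcal L\ne0$ with $G$-fixed coefficients in $K_n$, and an element $h\in K_n$, such that $\beta$ fixes $h$ and $\alpha$ fixes $\mathcal Lf_n-h$. By (2.16), $v(\mathcal Lf_n-h)\ge0$. Applying $\beta-1$ gives $v(\mathcal L(\beta f_n-f_n))\ge0$. The nonzero coefficients of $\mathcal L$ also satisfy (2.16), so Lemma 6(b) yields

$$v(\beta f_n-f_n)\ge0.\tag{2.17}$$

On the other hand, (2.14) shows that in $R$

$$\frac1{p_nf_n}=\frac{\check p_n}T\equiv b\pmod{p_n},\qquad b=\frac{\check p_{n-1}}T+\frac1{p_{n-1}}\in K_{n-1}.$$

By (2.15), $\beta b-b=c/(T+g_2)-c/T\neq0$. In particular $b\ne0$. The residue class of $p_n(\beta f_n-f_n)$ modulo $p_n$ is therefore $1/\beta b-1/b\neq0$. Hence $v(\beta f_n-f_n)=-1$, which contradicts (2.17). This completes the induction.

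*Step 3: return to the iterates.* We now know that $p,p_1,\dots,p_N$ are differentially independent over $\mathcal A$ on $I$. By (2.7),

$$x^*=\frac\psi p,\qquad x_{n+1}=x_n+\frac\psi{p_n}-\frac{x_n}{p_n}\,p_{n+1},$$

and $\psi,p_0\in\mathcal A$. Thus $x^*$ is differentially transcendental over $\mathcal A$. Inductively, $x_n\not\equiv0$, and the field $\mathcal A\langle p,p_1,\dots,p_n\rangle$ contains $x^*,x_0,\dots,x_n$. Over this field $x_{n+1}$ is an affine function of $p_{n+1}$ with nonzero slope, so it is differentially transcendental. The theorem follows. □

**Remark 7.** For $|z|>1$ we have $T(z)=1-2\lambda\sum_{n\ge0}z^{-2n}\int_0^1t^{2n}\psi(t)\,dt$. Condition (ii) therefore says that the generating function of the even moments of $\psi$ is algebraic. It depends neither on $\lambda$ nor on the choice of solution.

**Remark 8.** The functions differentially algebraic over $\mathcal A$ are closed under arithmetic, differentiation, indefinite integration, and substitution into differentially algebraic functions. Theorem 2 excludes every formula built from $\mathcal A$ by finitely many such operations. It does not exclude infinite series, or definite integrals depending on a parameter such as (1.4).

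For INM with nonzero entire $\psi$ and $x_0=\psi$, it has two consequences. First, $y_0$ has no closed form, so an implementation whose iterates have closed forms must take $z_0\ne0$. Second, after $n$ exact steps, no correction $z_n$ built by these operations from $\mathcal A$ and $x_0,\dots,x_n,y_n$ can give $x_{n+1}=x^*$.

**Remark 9.** The hypothesis on $\psi$ in Theorem 1(a) cannot be weakened from $\mathcal F$ to $\mathcal A$. For $\psi(s)=1-\lambda s\log(1+1/s)$, the constant $x^*=1$ is a solution, although $T=\psi\check\psi$ has infinitely many branches. Likewise, Theorem 2 needs some restriction on the starting point, since $x_0=2\psi$ and $x_1=\psi$ satisfy (2.2).

## 3. Special cases and applications

**Example 10.** *The classical H-functions.* Let $\psi=1$, so that

$$T(z)=1-\lambda z\log\frac{z+1}{z-1}.$$

By Theorem 2, for every $0<\lambda\le1/2$ the H-function of isotropic scattering satisfies no algebraic differential equation with coefficients in $\mathcal A$, on any subinterval of $(0,1)$. In particular, no equation of this type can determine $H$ exactly; compare [2]. The same holds for every nonzero polynomial $\psi$, and so for the H-functions of Rayleigh scattering and of the other anisotropic laws in [7].

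In the example of [3], $\lambda=1/4$ and $x_0=1$. In $C[0,1]$ we have $\|F(x_0)\|=\lambda\ln2$ and $\|F'(x_0)^{-1}\|\le(1-2\lambda\ln2)^{-1}$, and $F'$ has Lipschitz constant $2\lambda\ln2$. The Kantorovich parameter is at most

$$\frac{2(\lambda\ln2)^2}{(1-2\lambda\ln2)^2}<0.15<\frac12.$$

Hence all the Newton iterates exist and converge to $H$ [15]. By Theorem 2, the infinite family $H,x_1,x_2,\dots$ is differentially independent over $\mathcal A$.

**Example 11.** *Scattering in dimension $d$.* Isotropic scattering in a half-space of $\mathbb R^d$, for an integer $d\ge2$, leads to $\psi(t)=(1-t^2)^{(d-3)/2}$, with a normalizing factor absorbed in $\lambda$ [9]. Write $T=1-2\lambda z^2J_d$. Then

$$J_2=\frac\pi{2z\sqrt{z^2-1}},\qquad J_3=\frac1{2z}\log\frac{z+1}{z-1},\qquad J_{d+2}=(1-z^2)J_d+\int_0^1(1-t^2)^{(d-3)/2}dt.$$

Thus $T$ is algebraic exactly when $d$ is even. By Theorem 1, for every nonzero albedo the H-function is given by quadratures when $d$ is even, and is differentially transcendental when $d$ is odd. So the two-dimensional closed form in [10] has no counterpart in dimension three.

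**Example 12.** *Other kernels.* The Chandrasekhar-type equations of [3] allow kernels with $\mathcal K(s,t)+\mathcal K(t,s)=1$. Take $\mathcal K(s,t)=s^r/(s^r+t^r)$ with rational $r>0$, take the free term $1$ and $\lambda\ne0$, and let $x\in X$ be a solution.

Put $\psi(s)=r^{-1}s^{1/r-1}$. Then $\psi(s)\,x(s^{1/r})$ solves (1.1), and

$$T(z)=1-2\lambda\sum_{n\ge0}\frac{z^{-2n}}{2nr+1}.$$

This function grows logarithmically as $z\downarrow1$, so it is not algebraic. By Theorem 1, $x$ is differentially transcendental.

Our last application is the half-line equation

$$x(s)=e^{-s^2}+\lambda x(s)\int_0^\infty\frac s{s+t}\,x(t)\,dt,\qquad s>0.\tag{3.1}$$

For $\lambda=1/\sqrt\pi$ it is the H-equation associated with the slip-flow problem for the BGK model [6]. Its dispersion function extends from the upper half-plane to an entire function, so loops no longer supply $\alpha$ and $\beta$. We construct them algebraically.

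**Proposition 13.** *Let $\lambda>0$. Every nonnegative solution $x\in L^1(0,\infty)$ of (3.1) is differentially transcendental.*

*Proof.* Define $p$ and $T$ as before, with integrals over $(0,\infty)$. Then $p$ is holomorphic outside $(-\infty,0]$ and $xp=e^{-s^2}$. The proof of Lemma 3 gives $p\check p=T$ in the upper half-plane.

Put $k=\mathbb C(z,e^{z^2})$ and $U(z)=\int_0^ze^{t^2}dt$. The function $C(z)=\int_{\mathbb R}e^{-t^2}(z-t)^{-1}dt$ satisfies $C'=-2zC+2\sqrt\pi$, and $T=1-\lambda zC$. Hence, in the upper half-plane,

$$T=a+gU,\qquad a\in k,\quad g=-2\sqrt\pi\,\lambda ze^{-z^2}.$$

We claim that $U$ is transcendental over $k\langle p\rangle$. Since $p>0$ almost everywhere on $(0,\infty)$, we have $p(+\infty)\ge0$, and

$$p(s)=p(+\infty)+\lambda\int_0^\infty\frac t{s+t}\,x(t)\,dt\ge\frac{c_0}{1+s}$$

for some $c_0>0$. Thus $x(t)\le(1+t)e^{-t^2}/c_0$. Expanding $z/(z+t)$ as a finite geometric sum shows that $p$ has an asymptotic series in $1/z$ for $|\arg z|\le3\pi/4$. The remainder after $n$ terms is at most $A^{n+1}\sqrt{n!}\,|z|^{-n}$, for some constant $A$. Bounds of this type are preserved by sums and products, and by differentiation on a smaller sector [4].

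Let $b\in\mathbb C[z,p,p',\dots]$. After division by a power of $z$, it has such a series in $\operatorname{Re}z\ge0$, $|z|\ge1$. If the series is zero, minimizing the bound over $n$ gives $b=O(e^{-\delta|z|^2})$ there for some $\delta>0$. This forces $b\equiv0$, by the Phragmén–Lindelöf principle. Every nonzero $b$ is therefore asymptotic to a nonzero multiple of an integer power of $z$ as $z\to\infty$ in $\operatorname{Re}z\ge0$.

Since $e^{z^2}$ decays faster than any power along the imaginary axis, each nonzero element of $k\langle p\rangle$ is asymptotic to some $cz^ne^{mz^2}$ as $z\to\pm i\infty$. Here $c\neq0$ and $n,m\in\mathbb Z$ are the same in both directions. But $U(z)\to\pm i\sqrt\pi/2$ as $z\to\pm i\infty$, so $U\notin k\langle p\rangle$. If $U$ were algebraic over this field, the mean of its conjugates would lie in the field and have the derivative $e^{z^2}$. It would differ from $U$ by a constant, which is impossible. The claim follows. Replacing $z$ by $-z$ shows that $U$ is also transcendental over $k\langle\check p\rangle$.

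The field $k\langle p\rangle(U)=k\langle\check p\rangle(U)$ therefore has two differential automorphisms sending $U$ to $U+1$. One, $\beta$, fixes $k\langle p\rangle$. The other, $\alpha$, fixes $k\langle\check p\rangle$. They agree on $E=k(U)$, their fixed field in $E$ is $k$, and both send $T$ to $T+g$. The relations (2.12) for $\phi=\partial p/p$ and $f=\partial T/T$ hold as before.

If $x$ were differentially algebraic, so would be $\phi$. Lemma 5 would then give, as in (2.13), an operator $\mathcal L\ne0$ over $k$ with

$$\mathcal L\Big(\frac{\partial Z}Z\Big)=0,\qquad Z=\frac{T(T+2g)}{(T+g)^2}.$$

As in Step 1 of the proof of Theorem 2, the prime $T$ of $k[U]$ does not divide $\partial T$. By Lemma 6, the left side has a pole along $T$, a contradiction. □

## Conclusion

For a piecewise algebraic integrable free term and $\lambda\ne0$, Chandrasekhar's equation obeys a dichotomy on each piece where the free term is not identically zero. Either the dispersion function is algebraic and the solutions are given by quadratures, or they satisfy no algebraic differential equation. The H-functions with nonzero polynomial free term, including the standard test problem, fall in the second case. For a nonzero entire free term used as the starting point, each exact Newton step produces a function that is differentially independent of the earlier iterates and of the solution.
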